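# Worst-Case Noise Exponents for Convex Blind Constant Modulus Equalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maričić, Luo, and Davidson bounded the effect of noise of level $\sigma$ on their semidefinite program (SDP) for blind constant modulus (CM) equalization by $O(\sigma^\theta)$, where $\theta=2^{-(n^2+3n)/2}$ for an equalizer with $n$ real weights. We show that the worst-case exponent really is $2^{-\Theta(n^2)}$. For infinitely many $n$, we construct real, perfectly equalizable, fractionally spaced channels for which, under small white Gaussian noise, the expected distance between the noisy and noise-free solution sets is at least a constant times $\sigma^{2^{-\Omega(n^2)}}$. The same bound holds for the dual solutions and for the equalizer read from their second moments. In contrast, a global CM minimizer, or an equalizer obtained by exact post-processing with a small threshold, has error $O(\sigma)$ for real data that are perfectly equalizable and have full rank. For complex data, the worst-case exponent of these two equalizers is $2^{-\Theta(n)}$. Our examples use long subchannels and one equalizer tap per subchannel.**

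***Index Terms*—Blind equalization, constant modulus, error bounds, semidefinite programming.**

## I. Introduction

A BLIND equalizer has to be computed from the received signal alone. When the transmitted symbols have *constant modulus* (CM), the usual criterion is a quartic cost that penalizes variations in the output modulus [2], [3]. This cost has local minima. Maričić, Luo, and Davidson [1] therefore replaced it by a *semidefinite program* (SDP), which writes the cost, less a constant, as a sum of squares. A post-processing step then looks for an equalizer in the near-null space of the optimal Gram matrix.

Their performance analysis assumes that perfect equalization is possible without noise, and it applies Sturm's error bound [4]. For $n$ real weights and small noise level $\sigma$, it bounds the expected perturbation of the Gram matrix by

$$O\big(\sigma^{2^{-(n^2+3n)/2}}\big) \tag{1.1}$$

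[1, eq. (4.10)]. The equalizer error is then bounded by an unspecified power $\beta\le1$ of (1.1).

The exponent in (1.1) is the worst case over all linear matrix inequalities of the given order, so one might expect it to be far too pessimistic. The CM cost is a very special quartic. For real data of full rank its zeros are isolated and nondegenerate. The perturbation is also random rather than adversarial.

We show that none of these properties removes the $n^2$ from (1.1). We also show that the equalizer bound can be improved, and by how much. The results are summarized below, for perfectly equalizable data of full rank.

| Quantity | Data | Worst-case exponent of $\sigma$ |
|---|---|---|
| Optimal Gram matrix | real | $2^{-\Theta(n^2)}$ |
| Dual solution, and the equalizer read from it | real | at most $2^{-\Omega(n^2)}$ |
| CM minimizer, or exact post-processing | real | at least $1$ |
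| CM minimizer, or exact post-processing | complex | $2^{-\Theta(n)}$ |

For real data, the slow convergence is therefore caused by the convex reformulation itself.

Earlier noise analyses of the CM criterion compare its minimizers with Wiener receivers [5], [6], and other convex formulations appear in [7], [8]. We know of no earlier lower bound for (1.1). The closest results concern degenerate SDPs. Sturm [4] showed that his bound is sharp for general matrix inequalities. Tanigawa [9] and Hu [10] found chains of degeneracy in matrix completion problems and in Shor relaxations. O'Donnell [11] and Raghavendra and Weitz [12] used repeated squaring to force large coefficients in sum-of-squares proofs. The chains in [9]–[12] have length at most linear in the number of variables. We need a chain of quadratic length that is built from CM terms alone, and Gaussian noise must drive *every* optimal solution along it.

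Besides repeated squaring, we borrow Grigoriev's knapsack functional [13] and the idea from [12] of using it to imitate real variables by bits. The paths in Section III resemble quantum grid states [14]. Our complex example is a linkage with a high-order infinitesimal flex, a phenomenon known in mechanics [15].

Section II states the results. Section III builds a system of bilinear equations, Section IV converts it to CM data, and Section V analyzes the noisy SDP. Section VI treats the equalizer, and Section VII concludes. Two algebraic arguments are deferred to the appendices.

Regarding notation, vectors and matrices are in boldface. For spaces of polynomials, $\mathcal U\mathcal V$ is the span of all products, and $\mathcal P$ is the space of polynomials of degree at most two. A linear functional is *positive* if it is nonnegative on squares. Norms of polynomials and functionals are Euclidean norms of coefficients. The distance between two sets is the infimum over pairs of points. Constants $c,C>0$ may change from line to line. They may depend on $n$, as may the constants in $O(\cdot)$ for small parameters.

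## II. Problem Statement and Main Results

We use the fractionally spaced model of [1, Sec. V], with $n$ subchannels and one equalizer tap on each. The symbols are $s_1,\dots,s_N$, with $s_k=0$ for $k\le0$. The received vectors are $\mathbf r_k=\mathbf d_k+\sigma\mathbf v_k$, where $\mathbf d_k$ is the channel output and the $\mathbf v_k$ are independent standard Gaussian vectors. The CM cost is

$$f_\sigma(\mathbf w)=\frac1N\sum_{k=1}^N\big(|\mathbf w^H\mathbf r_k|^2-1\big)^2 .$$

Let $\mathcal Z$ be the zero set of $f_0$. We call the data *regular* if $\mathcal Z\neq\emptyset$ and the $\mathbf d_k$ span the whole space.

Let $\bar{\mathbf w}$ list the monomials of degree at most two in $\mathbf w$, or in its real and imaginary parts in the complex case. The SDP of [1] is

$$\text{maximize }\tau\quad\text{subject to}\quad f_\sigma(\mathbf w)-\tau\equiv\bar{\mathbf w}^T\mathbf G\bar{\mathbf w},\quad \mathbf G\succeq\mathbf 0. \tag{2.1}$$

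Its dual [16] ranges over linear functionals $M$ on polynomials of degree at most four:

$$\text{minimize }M(f_\sigma)\quad\text{subject to}\quad M(1)=1,\quad M\text{ positive}. \tag{2.2}$$

Problem (2.2) is strictly feasible, so the two problems have the same value $\tau\ge0$. Let $\mathcal G_\sigma$ and $\mathcal M_\sigma$ be the sets of optimal $\mathbf G$ and $M$. For real data, let $\hat{\mathbf w}(M)$ be a vector for which $\hat{\mathbf w}\hat{\mathbf w}^T$ is a best rank-one approximation of $M(\mathbf w\mathbf w^T)$.

**Theorem II.1:** There is an absolute constant $c_0>0$ such that the following holds for infinitely many $n$, with $\theta=2^{-c_0n^2}$. There are an integer $P=O(n^2)$ and positive constants $R_0,\sigma_0,c,C$, depending only on $n$, with this property. For every integer $R\ge R_0$ and every BPSK block of length $N=RP$, there is a real FIR channel with regular data and a zero-forcing equalizer such that, for $0<\sigma\le\sigma_0$, the inequalities

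$$\operatorname{dist}(\mathcal G_\sigma,\mathcal G_0)\ge c\sigma^\theta,\qquad \operatorname{dist}(\mathcal M_\sigma,\mathcal M_0)\ge c\sigma^\theta,\qquad \inf_{M\in\mathcal M_\sigma}\operatorname{dist}(\hat{\mathbf w}(M),\mathcal Z)\ge c\sigma^\theta$$

hold together with probability at least $\max\{c\sigma^\theta,\ 1-C/(R\sigma^\theta)\}$.

Each of the three distances thus has expectation at least $c^2\sigma^{2\theta}$, uniformly in $R$. Hence (1.1) is optimal up to the constant multiplying $n^2$, however the noisy and noise-free solutions are selected.

The channel depends on the symbol block. If we instead fix one such channel and draw the symbols at random, its block occurs with probability $2^{-N}$. For fixed $N$, the same lower bound on the expected distances then holds with a smaller constant.

Call $\mathbf w$ *$\gamma$-admissible* if, for some $\mathbf G\in\mathcal G_\sigma$, the vector $\bar{\mathbf w}$ lies in the span of the eigenvectors of $\mathbf G$ with eigenvalues at most $\gamma$. The analysis in [1] assumes that post-processing returns such a vector. This is what we mean by exact post-processing, and it is a nonconvex task.

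**Theorem II.2:** Fix regular data, and let $\eta=\sigma\max_k\|\mathbf v_k\|$ be sufficiently small. The following hold with constants that depend on the noise-free data.

a) For real data, there is $\gamma_0>0$ such that every global minimizer of $f_\sigma$ and every $\gamma_0$-admissible vector lies within $C\eta$ of $\mathcal Z$.

b) For complex data, every global minimizer of $f_\sigma$ and every $O(\eta^2)$-admissible vector lies within $C\eta^{1/(2\cdot9^{2n-1})}$ of $\mathcal Z$.

**Theorem II.3:** For all $n\ge2$ and $R\geq1$, and every QPSK block of length $R(2n-1)$, there is a complex FIR channel with regular data for which $\mathcal Z$ consists of the phase rotations of one zero-forcing equalizer, and the following holds. For all sufficiently small $\sigma$, with probability at least $1/3$, every global minimizer of $f_\sigma$ has distance at least $c\,\sigma^{2^{1-n}}$ from $\mathcal Z$, where $c=c(n,R)>0$. If $R=1$, then on the same event these minimizers are exactly the $0$-admissible vectors.

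The next lemma lets us specify channels through their outputs.

**Lemma II.1:** Suppose $\mathbf w_*^H\boldsymbol\xi_k=1$ for $1\le k\le N$. For any block of unit-modulus symbols, there is a channel with $N$ taps per subchannel for which $\mathbf d_k=s_k\boldsymbol\xi_k$ and $\mathbf w_*$ is zero-forcing.

*Proof:* The map from the taps of a subchannel to its $N$ outputs is triangular with diagonal $s_1$, so it is invertible. Choose the taps that give the required outputs. The combined channel-equalizer response then has outputs $s_k$, so it is the unit impulse. Q.E.D.

Multiplying $\mathbf r_k$ by $s_k^*$ changes neither $f_\sigma$ nor the law of the noise. In our examples we may therefore take $\mathbf d_k=\boldsymbol\xi_k$.

## III. A Bilinear System With a Long Chain

The variables in this section are divided into *left* and *right* variables. A *cell* is the product of a left and a right variable, and a *bilinear form* is a linear combination of cells. A *constraint* is a product $\alpha\beta$ of a left linear form and a right linear form, with a fixed factorization. Fix a large integer $J$, and put

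$$L=J^2,\qquad K=2^L.$$

### A. The Knapsack Functional

For $T\ge4$ and $r\in\mathbb R$, define a functional $\mathrm{Kn}_{T,r}$ on polynomials of degree at most four in $t_1,\dots,t_T$. It sends a monomial that contains exactly $j$ distinct variables to

$$\frac{r(r-1)\cdots(r-j+1)}{T(T-1)\cdots(T-j+1)} .$$

We need the following special case of [13].

**Lemma III.1:** $\mathrm{Kn}_{T,r}$ annihilates the multiples of $t_i^2-t_i$ and of $\sum_it_i-r$ of degree at most four. If $1<r<3$, then $\mathrm{Kn}_{4,r}$ is positive.

*Proof:* Denote the displayed value by $B_j$. The first claim follows from $jB_j+(T-j)B_{j+1}=rB_j$. For $T=4$ and $r\ne0,1$, these relations reduce every quadratic to a combination of the six products $t_it_j$, $i<j$. The moment matrix of these products has eigenvalues $B_2/2$ times $r(r-1)$, $(r-1)(4-r)$, and $(3-r)(4-r)$. Q.E.D.

### B. The Chain

A *switch* on $(x,x';y,y')$ introduces left variables $X_1,X_2,X_3$ and right variables $Y_1,Y_2,Y_3$. Put

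$$X_4=x'+2x-X_1-X_2-X_3,\qquad Y_4=y'+2y-Y_1-Y_2-Y_3.$$

Its eight constraints are $X_i(y-Y_i)$ and $(x-X_i)Y_i$, $1\le i\le4$. The sum of the first four minus the sum of the last four is $x'y-xy'$.

*First half.* Begin with a left variable $x_0$ and a right variable $y_0$. For $1\le k\le L$, introduce left variables $x_k,a_k$, right variables $y_k,b_k$, and switches on

$$(x_{k-1},x_k;\,b_k,y_{k-1})\qquad\text{and}\qquad(a_k,x_{k-1};\,y_{k-1},y_k).$$

Variables introduced at step $k$ have *site* $k$, and $x_0,y_0$ have site $0$. Let $z_k=x_ky_k$. The forms $q=z_{k-1}-x_kb_k$ and $q'=z_{k-1}-a_ky_k$ are linear combinations of constraints, and

$$(z_{k-1}-q)(z_{k-1}-q')=a_kb_k\,z_k. \tag{3.1}$$

*Second half.* Put $o_0=x_L$ and $o_1=y_L$. For $0\le j<L$, introduce $g_j,g_j',g_j'',h_j,o_{j+2}$ at site $L+j$, with sides alternating along the path

$$\mathcal T_j=(o_j,\ o_{j+1},\ g_j,\ g_j',\ g_j'',\ h_j,\ o_{j+2}).$$

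Regard the six edges of this path as cells. The constraints at step $j$ are $p_j=o_jh_j$ and the five differences of consecutive edges. Each difference factors through the shared vertex. Put $z_{L+j}=o_jo_{j+1}$ for $0\le j\le L$. For $j<L$, the form $q=z_{L+j}-h_jo_{j+2}$ is a linear combination of constraints, and

$$z_{L+j}(z_{L+j}-q)=p_j\,z_{L+j+1}. \tag{3.2}$$

Roughly speaking, the first half will let the dual solution move far. The second half supplies the only penalty on that motion, and the Gram matrix has to move far in order to apply it.

The *first-half edges* are $z_L$ and all cells formed from two variables of one switch. The *edges* are these cells, the edges of the paths $\mathcal T_j$, the $p_j$, and $z_{2L}$. Every constraint is a linear combination of edges. Each edge and each constraint lies within three consecutive sites. Call a monomial *local* if the sites of its variables differ by at most six.

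### C. An Approximate Solution

For small $\epsilon>0$, put $\delta=\epsilon^4$. We define a functional $\tilde\ell$ on products of two bilinear forms in four steps.

1. Give $x_k$ and $y_k$ the values $\pm\epsilon^{2^k}$, with independent uniform signs. Set $b_k=z_{k-1}/x_k$ and $a_k=z_{k-1}/y_k$, which equal $\pm1$.
2. In each switch we now have $x'/x=y'/y=\lambda$ with $|\lambda|<1$. Substitute $X_i=t_ix$ and $Y_i=t_iy$, and apply $\mathrm{Kn}_{4,2+\lambda}$, with separate $t_i$ for each switch. By Lemma III.1, this is consistent with the definitions of $X_4$ and $Y_4$.
3. With a further independent sign $\vartheta$, set $(g_0,g_0',g_0'',h_0,o_2)=(x_L,\,y_L,\,(1+\vartheta)x_L,\,\vartheta y_L,\,\vartheta x_L)$. Set all variables at later sites to zero.
4. Average over the signs.

Note that $z_0^2=\delta$ and $z_L^2=\delta^K$.

**Lemma III.2:** For each fixed bilinear form $B$, the following hold.

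a) $\tilde\ell$ is positive and has norm $O(1)$.

b) $\tilde\ell(z_0^2)=\delta$ and $\tilde\ell(z_0B)=O(\delta)$.

c) A first-half constraint $q$ satisfies $\tilde\ell(qB)=0$. A second-half constraint satisfies $\tilde\ell(qz_0)=0$ and $\tilde\ell(qB)=O(\delta^K)$.

d) If $\chi$ is an edge, $\chi'$ is a cell, and $\chi\chi'$ is not local, then $\tilde\ell(\chi\chi')=0$.

*Proof:* a) All substituted values are bounded. Kronecker products and averages of positive semidefinite moment matrices are positive semidefinite.

b) We may take $x_0,y_0,\vartheta$ and the $a_k,b_k$ as the independent random variables. Then $x_k=b_kz_{k-1}$ and $y_k=a_kz_{k-1}$, and the switch ratios are $b_ky_{k-1}$ and $a_kx_{k-1}$. After step 3, $B$ is thus a polynomial in $x_0,y_0$ whose coefficients do not depend on $\epsilon$. Only its terms divisible by $x_0y_0$ contribute to the average of $z_0B$.

c) A switch constraint becomes $xy\,t_i(1-t_i)$, whose multiples are annihilated. A second-half constraint becomes a constant multiple of $\vartheta z_L$, so its product with $z_0$ averages to zero.

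Now multiply $\vartheta z_L$ by a cell and average over $\vartheta$. The result is a constant multiple of $z_L^2$, or of $z_Lx_L\zeta$ or $z_Ly_L\zeta$, where $\zeta$ is a first-half variable on the right or on the left, respectively. In the second case, step 2 turns $\zeta$ into a fixed linear combination of the $y_k$ and $b_k$. Among these, only $y_L$ depends on the sign of $y_L$. The average of $z_Lx_L\zeta=x_L^2y_L\zeta$ is therefore $O(x_L^2y_L^2)=O(\delta^K)$. The third case is symmetric.

d) A variable at site $k$ depends only on the choices at sites $k-1$ and $k$. The four sites of $\chi\chi'$ have a gap of at least three, and $\chi$ lies on one side of it. The functional factors across this gap. The factor on the other side has degree one in the left variables or in the right variables. Negating all $x_k$ negates exactly the left variables, and negating all $y_k$ negates exactly the right ones. So that factor has mean zero. Q.E.D.

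### D. Folding

The chain has $\Theta(J^2)$ variables. We now reduce this number to $O(J)$.

The *type* of a variable consists of its side and its role within its step. There are boundedly many types. Identify left variables of the same type whose sites agree modulo $20J$. Identify right variables of the same type whose sites agree modulo $20(J+1)$. Let $\phi$ denote this substitution. It has the following property.

> **(F)** $\phi$ is injective on local monomials that contain both a left and a right variable.

To see this, match the variables of two such monomials with the same image. The resulting site shifts are multiples of $20$ and differ by at most $12$, so they are all equal. Their common value is a multiple of $20J(J+1)>2L$, so it is zero.

Let $\mathbf u$ be the vector of folded variables, $\mathcal B$ the space of bilinear forms in $\mathbf u$, and $\mathcal V\subseteq\mathcal B$ the span of the folded constraints. We keep the names $z_k$ for their images. Identities (3.1) and (3.2) remain valid.

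Let $\mathcal U_0$ be the span of all $B_i\in\mathcal B$ that occur in some relation $\sum_iB_i^2\in\mathcal V\mathcal V$. It contains $\mathcal V$.

**Lemma III.3:** For small $\delta$, there is a positive functional $\ell$ on $\mathcal B\mathcal B$, of norm $O(1)$, such that for fixed $B\in\mathcal B$ and $B_0\in\mathcal U_0$,

$$\ell(z_0^2)=\delta,\qquad \ell(z_0B)=O(\delta), \tag{3.3}$$

$$\ell(z_0B_0)=0,\qquad \ell(B_0B)=O(\delta^K). \tag{3.4}$$

*Proof:* Call a folded cell *free* if it is not the image of an edge. Put $\ell(\phi(\mu))=\tilde\ell(\mu)$ for local monomials $\mu$, and let $\ell$ vanish on all other monomials. Then add a constant $\Lambda$ to its value on the square of each free cell.

Lift $B\in\mathcal B$ to a form $\tilde B$ by replacing each cell by its local preimage, dropping cells that have none. Suppose $\chi$ is an edge, $\chi''$ is a folded cell, and $\phi(\chi)\chi''=\phi(\mu)$ with $\mu$ local. By (F), $\mu$ is the product of $\chi$ and the local preimage of $\chi''$. Together with Lemma III.2d, this gives

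$$\ell(B'B)=\tilde\ell(\tilde B'\tilde B)\quad\text{whenever }B'\text{ contains no free cell}. \tag{3.5}$$

This proves (3.3). If $B_{\rm fr}$ is the part of $B$ on the free cells, (3.5) also gives

$$\ell(B^2)\ge\tilde\ell(\tilde B^2)+(\Lambda-C)\|B_{\rm fr}\|^2 .$$

So $\ell$ is positive for a large $\Lambda$ that is independent of $\delta$. Property (3.4) is proved in Appendix A. Q.E.D.

## IV. Conversion to CM Data

### A. The Data

Let $\mathcal A$ consist of the coordinates of $\mathbf u$ and the distinct factors of the folded constraints. A factor is determined by its role, its side, and its step modulo the folding period. Hence $|\mathcal A|=O(J)$. Call $\alpha,\beta\in\mathcal A$ *partners* if they are the two factors of a folded constraint.

Give each $\alpha\in\mathcal A$ a *block* of twelve linear forms, called *bits*, that satisfy

$$t_{\alpha,1}+\dots+t_{\alpha,6}-t_{\alpha,7}-\dots-t_{\alpha,12}=\alpha(\mathbf u). \tag{4.1}$$

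The first eleven are new variables, and (4.1) defines the twelfth. With one further variable $e$, we have $n=\Theta(J)$ variables. They will be linear coordinates on the space of equalizers.

The *data forms* $\xi$ are

$$e,\qquad e-2t\ \ (t\text{ a bit}),\qquad e-2t-2t'\ \ (t,t'\text{ bits in partner blocks}).$$

Their number is $P=O(n^2)$, and they span all linear forms. Let $f_0$ be the average of $(\xi^2-1)^2$ over these forms. Its zero set $\mathcal Z$ is finite. It contains the point $\mathbf w_*$ with $e=1$ and all other coordinates zero, at which every data form equals $1$. Define

$$\mathcal W=\operatorname{span}\{\xi^2-1\}=\operatorname{span}\{e^2-1,\ t^2-te,\ tt'\},\qquad S=\sum_{\text{bits }t}t^2,$$

where $t,t'$ in the product $tt'$ lie in partner blocks. By (4.1), $\mathcal V\subseteq\mathcal W$.

**Lemma IV.1:** Every polynomial in $\mathcal P$ that vanishes on $\mathcal Z$ belongs to $\mathcal W+\mathcal B$.

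The proof is in Appendix B.

### B. A Bound for Positive Functionals

Let $M$ be positive with $M(1)=1$, and put $F=M(f_0)$. Each data form satisfies $M(\xi^4)\le C(1+F)$. Since the data forms span, the Cauchy–Schwarz inequality gives

$$\|M\|\le C(1+F). \tag{4.2}$$

**Proposition IV.1:** If $0<F\le1$ and $D\ge M(S)+\sqrt F$, then

$$M(z_0)^2\le CD\,\big(F^{1-1/K}/D\big)^{1/K}.$$

If $F=0$, then $M(z_0)=0$. In particular, $z_0$ vanishes on $\mathcal Z$.

*Proof:* For fixed $q\in\mathcal W$ and $Q\in\mathcal P$, we have $M(q^2)\le CF$ and $|M(qQ)|\le C\sqrt F$. Put $m_k=M(z_k^2)$.

For $L\le k<2L$, identity (3.2) gives $m_k\le C\sqrt F(\sqrt{m_k}+\sqrt{m_{k+1}})$, and hence

$$m_k\le C\big(F+\sqrt{Fm_{k+1}}\big).$$

Starting from $m_{2L}\le C$, we obtain $m_L\le CH$, where $H=F^{1-1/K}$. Note that $F\le H\le D$.

Every bit satisfies $t^4-t^2\in\mathcal W\mathcal P$, so $M(t^4)\le CD$. Since $a_k$ and $b_k$ are linear combinations of bits, $M(a_k^2b_k^2)\le CD$. Identity (3.1) now gives

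$$m_{k-1}\le C\big(F+\sqrt{Dm_k}\big),\qquad 1\le k\le L.$$

By induction, $m_{L-j}\le CD(H/D)^{2^{-j}}$. Finally, $M(z_0)^2\le m_0$. When $F=0$, the same recursions give $m_0=0$. Q.E.D.

### C. A Test Functional

Put $\mathcal U=\mathcal W+\mathcal U_0$. Let $M_*$ be the average of the evaluations at $\pm\mathbf w_*$.

**Proposition IV.2:** If $f_0=\sum_iQ_i^2$, then every $Q_i$ lies in $\mathcal U$. Moreover, for small $\delta>0$ there is a functional $M^\delta$ that annihilates $\mathcal U\mathcal P$ and satisfies

$$\|M^\delta-M_*\|=O(\delta),\qquad M^\delta(z_0)=\delta+O(\delta^{K+1}),$$

$$M^\delta(Q^2)\ge-C\delta^{K+1}\operatorname{dist}(Q,\mathcal U)^2\qquad\text{for all }Q\in\mathcal P. \tag{4.3}$$

*Proof:* We define a linear map $\Psi$ from polynomials of degree at most four to polynomials in $\mathbf u$. Discard the terms of odd degree and put $e=1$. In each block $\alpha$, set the last six bits to zero and apply $\mathrm{Kn}_{6,\alpha(\mathbf u)}$ to the first six. By Lemma III.1, this respects (4.1).

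The map $\Psi$ does not raise degrees, and it commutes with multiplication by elements of $\mathcal B$. It annihilates multiples of $e^2-1$ and of $t^2-te$. The image of a monomial containing a bit of block $\alpha$ has a factor $\alpha$ contributed by that block. Write $[\cdot]_{ij}$ for the component of left degree $i$ and right degree $j$. Checking on the products $tt'$, we obtain

$$\Psi(\mathcal W)\subseteq\mathcal V,\qquad \Psi(\mathcal W\mathcal P)\subseteq\mathcal V\,\mathbb R[\mathbf u]_{\le2},\qquad [\Psi(\mathcal W\mathcal W)]_{22}\subseteq\mathcal V\mathcal V. \tag{4.4}$$

Suppose $f_0=\sum Q_i^2$. By Lemma IV.1, $Q_i=q_i+B_i$ with $q_i\in\mathcal W$ and $B_i\in\mathcal B$. Moving $\Psi(q_i)$ from $q_i$ to $B_i$, we may assume that $\Psi(q_i)=0$. Applying $[\Psi(\cdot)]_{22}$ to the identity gives $\sum B_i^2\in\mathcal V\mathcal V$. Hence $Q_i\in\mathcal U$.

Next define

$$M_1(p)=(\Psi p)(\mathbf 0)+\ell\big(z_0[\Psi p]_{11}\big)+\delta\,\ell\big([\Psi p]_{22}\big).$$

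The first term is $M_*(p)$. By (3.3), $\|M_1-M_*\|=O(\delta)$ and $M_1(z_0)=\delta$. By (3.4) and (4.4), the restriction of $M_1$ to $\mathcal U\mathcal P$ has norm $O(\delta^{K+1})$.

Fix a complement $\mathcal H$ of $\mathcal W+\mathcal B$ in $\mathcal P$. For $B\in\mathcal B$ and $H\in\mathcal H$, put $h=M_*(H)$ and $B'=B+[\Psi H]_{11}$. Expanding, and using (3.3) and $M_*(H^2)\ge h^2$, we find

$$M_1\big((B+H)^2\big)\ge h^2+2h\,\ell(z_0B')+\delta\,\ell(B'^2)-C\delta\|H\|^2 .$$

The first three terms have a nonnegative sum, because $\ell(z_0B')^2\le\ell(z_0^2)\ell(B'^2)=\delta\,\ell(B'^2)$.

By Lemma IV.1, the values of $B+H$ on $\mathcal Z$ determine $H$ linearly. Thus $\sum_{\mathcal Z}(B+H)^2\ge c\|H\|^2$. For a large constant $C_1$, the functional

$$M_2(p)=M_1(p)+C_1\delta\sum_{\mathbf w\in\mathcal Z}p(\mathbf w)$$

is therefore nonnegative on squares of elements of $\mathcal B+\mathcal H$. The added term vanishes on $z_0$ and on $\mathcal U\mathcal P$, since $z_0$ and all elements of $\mathcal U$ vanish on $\mathcal Z$.

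Let $M^\delta$ be the orthogonal projection of $M_2$ onto the annihilator of $\mathcal U\mathcal P$. Then $\|M^\delta-M_2\|=O(\delta^{K+1})$. The value $M^\delta(Q^2)$ depends only on $Q$ modulo $\mathcal U$, and $Q$ has a representative in $\mathcal B+\mathcal H$ of norm at most $C\operatorname{dist}(Q,\mathcal U)$. This gives (4.3). Q.E.D.

## V. Performance Analysis

We now prove Theorem II.1. At high signal-to-noise ratio, the SDP prefers solutions with small noise gain $\|\mathbf w\|^2$. We choose the channel so that this preference rewards a positive value of $M(z_0)$.

### A. The Channel and the Noise

Let $n_b$ be the number of bits, and consider the quadratic form

$$\Phi=\kappa_1e^2+\kappa_2\sum_t(t^2-te)+\kappa S-z_0 .$$

Choose $\kappa>0$ so that $\kappa M^\delta(S)\le\delta/4$ for all small $\delta$. The form $S$ is positive definite in the variables other than $e$, so we can choose $\kappa_2>0$ with $|z_0|\le\kappa_2S/4$. Put $\kappa_1=n_b\kappa_2$. Since $|te|\le(t^2+e^2)/2$, the form $\Phi$ is positive definite. Also,

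$$\Phi-\Phi(\mathbf w_*)\equiv\kappa S-z_0\pmod{\mathcal W}. \tag{5.1}$$

Choose linear coordinates $\mathbf w$ in which $\Phi=\|\mathbf w\|^2$, and write each data form as $\mathbf w^T\boldsymbol\xi$. Repeat each of the $P$ vectors $R$ times, and apply Lemma II.1. This defines the channel.

Let $\hat\Phi=N^{-1}\sum_k(\mathbf w^T\mathbf v_k)^2$, and let $\bar{\mathbf v}_\xi$ be the mean noise vector over the $R$ copies of $\xi$. For a small constant $c_1$ to be fixed below, let $\mathcal E$ be the event that

$$\max_\xi\|\bar{\mathbf v}_\xi\|\le\mu:=c_1\sigma^{1/K},\qquad \|\hat\Phi-\Phi\|\le c_1,\qquad \frac1N\sum_k\|\mathbf v_k\|^4\le E\|\mathbf v_1\|^4+1 .$$

Chebyshev's inequality gives $\Pr(\mathcal E)\ge1-C/(R\sigma^{2/K})$.

For a second bound, note that the group means are independent of each other and of the centered samples. For $R\ge R_0$, the centered samples satisfy the last two conditions, with half the stated margins, with probability at least $1/2$. Each group mean has norm at most $\mu$ with probability at least $c\mu^n$. For small $\sigma$, these events together imply $\mathcal E$. Thus

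$$\Pr(\mathcal E)\ge\max\big\{c\sigma^{nP/K},\ 1-C/(R\sigma^{2/K})\big\}. \tag{5.2}$$

From now on, assume that $\mathcal E$ holds and that $\sigma$ is small. Expanding the cost gives, coefficientwise and uniformly in $R$,

$$f_\sigma=f_0+\frac{4\sigma}P\sum_\xi(\xi^2-1)\,\xi\,\mathbf w^T\bar{\mathbf v}_\xi+4\sigma^2\hat\Phi+\frac{6\sigma^2}N\sum_k(\xi_k^2-1)(\mathbf w^T\mathbf v_k)^2+O(\sigma^3). \tag{5.3}$$

Define $\Gamma=\hat\Phi(\mathbf w_*)-\tau/(4\sigma^2)$.

### B. The Optimal Value

Take any $\mathbf G\in\mathcal G_\sigma$ and $\mathbf G_0\in\mathcal G_0$, and put $\rho=\|\mathbf G-\mathbf G_0\|$. Factoring $\mathbf G$ gives $f_\sigma-\tau=\sum_iQ_i^2$. By Proposition IV.2, the range of $\mathbf G_0$ lies in $\mathcal U$. If $\boldsymbol\Pi$ is the projector onto $\mathcal U^\perp$, then

$$\sum_i\operatorname{dist}(Q_i,\mathcal U)^2=\operatorname{tr}\big(\boldsymbol\Pi(\mathbf G-\mathbf G_0)\big)\le C\rho .$$

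By (4.3), $M^\delta(f_\sigma-\tau)\ge-C\rho\,\delta^{K+1}$.

On the other hand, $M^\delta$ annihilates $\mathcal W\mathcal P$, so (5.3) gives

$$M^\delta(f_\sigma-\tau)=4\sigma^2\Big[M^\delta\big(\hat\Phi-\hat\Phi(\mathbf w_*)\big)+\Gamma M^\delta(1)\Big]+O(\sigma^3).$$

By (5.1), $M^\delta(\Phi-\Phi(\mathbf w_*))\le-\delta/2$. Replacing $\Phi$ by $\hat\Phi$ changes this by $O(c_1\delta)$, because $\|M^\delta-M_*\|=O(\delta)$. For small $c_1$, and for all $\delta$ below a constant, we conclude that

$$\Gamma M^\delta(1)\ge\frac\delta4-C\sigma-\frac{C\rho\,\delta^{K+1}}{\sigma^2},\qquad \frac12\le M^\delta(1)\le2. \tag{5.4}$$

Integrating the identity in (2.1) against a Gaussian measure shows that $\mathbf G$ and $\mathbf G_0$ are bounded, so $\rho\le C$. Taking $\delta$ to be a small multiple of $\sigma^{2/K}$ in (5.4), we obtain

$$\Gamma\ge c_2\sigma^{2/K}, \tag{5.5}$$

where $c_2$ does not depend on $c_1$.

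### C. The Dual Solutions

Take any $M\in\mathcal M_\sigma$, and put $F=M(f_0)$ and $\Delta=M(z_0)$. The inequality $M(q^2)\le2M((q+r)^2)+2M(r^2)$, applied to each term of the cost, gives $F\le2\tau+C\sigma^2\|M\|$. Also $\tau\le f_\sigma(\mathbf w_*)\le C\sigma^2$. With (4.2), this yields $\|M\|\le C$ and $F\le C\sigma^2$. The same estimate bounds minimizing sequences, so $\mathcal M_\sigma$ is nonempty.

Modulo $\mathcal W$ we have $e^2\equiv1$ and $te\equiv t^2$. Therefore every quadratic form $Q$ satisfies

$$|M(Q)-Q(\mathbf w_*)|\le C\|Q\|\,\big(M(S)+\sigma\big). \tag{5.6}$$

By (5.1), and by (5.6) applied to $\hat\Phi-\Phi$, we have for small $c_1$

$$M(\hat\Phi)\ge\hat\Phi(\mathbf w_*)+\tfrac\kappa2M(S)-\Delta-C\sigma .$$

Applying $M$ to (5.3) gives

$$\tau\ge F-C\sigma\mu\sqrt F+4\sigma^2M(\hat\Phi)-C\sigma^3\ge\tfrac12F-C\sigma^2\mu^2+4\sigma^2M(\hat\Phi)-C\sigma^3 .$$

Combine these two inequalities and divide by $4\sigma^2$. By (5.5), we can fix $c_1$ so small that the resulting error $C(\mu^2+\sigma)$ is at most $\Gamma/2$. Then

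$$\Delta\ge\frac\Gamma2+\frac F{8\sigma^2}+\frac\kappa2M(S). \tag{5.7}$$

In particular, $\Delta\ge c\sigma^{2/K}$. By Proposition IV.1, every member of $\mathcal M_0$ vanishes on $z_0$. Hence

$$\operatorname{dist}(\mathcal M_\sigma,\mathcal M_0)\ge c\sigma^{2/K}. \tag{5.8}$$

### D. The Gram Matrices

By (5.7), $F\le8\sigma^2\Delta$, and Proposition IV.1 applies with $D=C\Delta$. It gives $\Delta^{K+1}\le C(\sigma^2\Delta)^{1-1/K}$. Since $\Delta\ge\sigma$, it follows that

$$\Delta^K\le C\sigma^{2-3/K}. \tag{5.9}$$

Thus $\Delta\to0$ as $\sigma\to0$, and we may use (5.4) again, now with $\delta=32\Delta$. By (5.7), its left side is at most $4\Delta$. Therefore $C\rho\Delta^{K+1}/\sigma^2\ge4\Delta-C\sigma\ge\Delta$. With (5.9), this gives

$$\|\mathbf G-\mathbf G_0\|=\rho\ge c\,\sigma^2\Delta^{-K}\ge c\,\sigma^{3/K}. \tag{5.10}$$

Here $\mathbf G\in\mathcal G_\sigma$ and $\mathbf G_0\in\mathcal G_0$ were arbitrary.

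### E. The Equalizer Read From the Moments

By (5.6) and (5.7), $M(\mathbf w\mathbf w^T)=\mathbf w_*\mathbf w_*^T+O(\Delta)$. With a suitable choice of sign, $\hat{\mathbf w}=\mathbf w_*+O(\Delta)$.

Let $t_\Sigma$ be the sum of all bits. It vanishes at $\mathbf w_*$, so $M(t_\Sigma\mathbf w)=O(\Delta)$. Applying $t_\Sigma$ to the eigenvector equation $M(\mathbf w\mathbf w^T)\hat{\mathbf w}=\|\hat{\mathbf w}\|^2\hat{\mathbf w}$ gives

$$\|\hat{\mathbf w}\|^2\,t_\Sigma(\hat{\mathbf w})=M\big(t_\Sigma\,\mathbf w^T\mathbf w_*\big)+O(\Delta^2).$$

Polarizing $\Phi$ shows that $\mathbf w^T\mathbf w_*=\kappa_1e-\kappa_2t_\Sigma/2$. We have $M(t_\Sigma e)=M(S)+O(\sigma)$ and $M(t_\Sigma^2)\le n_bM(S)$. The bound $|z_0|\le\kappa_2S/4$ gives $M(S)\ge c\Delta$. So the right side is at least

$$\tfrac12\kappa_1M(S)-C\sigma-C\Delta^2\ge c\Delta .$$

Hence $\|\hat{\mathbf w}-\mathbf w_*\|\ge c\Delta$. Since $\mathcal Z$ is finite and $\hat{\mathbf w}\to\mathbf w_*$,

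$$\operatorname{dist}(\hat{\mathbf w},\mathcal Z)\ge c\sigma^{2/K}. \tag{5.11}$$

Finally, $n=\Theta(J)$, $P=O(n^2)$, and $K=2^{J^2}$. For large $J$, we thus have $3/K\le nP/K\le2^{-c_0n^2}$ with an absolute constant $c_0>0$. Theorem II.1 follows from (5.2), (5.8), (5.10), and (5.11). Q.E.D.

## VI. The CM Minimizer and Exact Post-Processing

### A. Upper Bounds

*Proof of Theorem II.2:* For $\mathbf z\in\mathcal Z$, we have $0\le\tau\le f_\sigma(\mathbf z)\le C\eta^2$. The quartic part of $f_0$ is positive definite because the data span.

a) If $\mathbf w$ minimizes $f_\sigma$, put $h=f_\sigma$. If $\mathbf w$ is $\gamma_0$-admissible, let $h$ be the polynomial whose Gram matrix is obtained from $\mathbf G$ by setting its eigenvalues of size at most $\gamma_0$ to zero. In both cases $\mathbf w$ minimizes $h$, we have $0\le h\le f_\sigma$, and $\|h-f_0\|\le C(\gamma_0+\eta)$.

The set $\mathcal Z$ is finite, and the Hessian of $f_0$ at each of its points is $(8/N)\sum_k\mathbf d_k\mathbf d_k^T\succ\mathbf 0$. For small $\gamma_0$ and $\eta$, the point $\mathbf w$ therefore lies in a fixed ball about some $\mathbf z\in\mathcal Z$ on which $h$ is uniformly strongly convex. Then

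$$c\|\mathbf w-\mathbf z\|^2\le h(\mathbf z)-h(\mathbf w)\le f_\sigma(\mathbf z)\le C\eta^2 .$$

b) In both cases $f_\sigma(\mathbf w)\le C\eta^2(1+\|\mathbf w\|^4)$. So $\mathbf w$ is bounded, and $|\mathbf w^H\mathbf d_k|^2-1=O(\eta)$ for all $k$. Kurdyka and Spodzieja [17] proved that a polynomial map $\mathbf q$ of degree $d$ on $\mathbb R^m$, with nonempty zero set $\mathcal Z$, satisfies

$$\|\mathbf q\|\ge c\operatorname{dist}(\cdot,\mathcal Z)^{d(6d-3)^{m-1}}$$

on compact sets. Apply this with $d=2$ and $m=2n$. Q.E.D.

### B. The Complex Lower Bound

*Proof of Theorem II.3:* In this proof, put $L=n-1$ and $K=2^L$. Write $\mathbf w=(w_0,\dots,w_L)$, with the convention $w_{L+1}=w_0$. Consider the $2L+1$ linear forms

$$w_k\quad(0\le k\le L),\qquad\quad 2w_0-w_k+\mathrm i\,(w_{k+1}-w_0)\quad(1\le k\le L).$$

All of them equal $1$ at $\mathbf w_*=(1,\dots,1)$. Take their conjugates as the outputs $\mathbf w^H\boldsymbol\xi$, repeat each $R$ times, and apply Lemma II.1.

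Let $q_1,\dots,q_{2L+1}$ be their squared moduli minus one, in the order listed. If $|w_0|=|w_L|=|2w_0-w_L|=1$, then $w_L=w_0$. Descending in $k$ shows that $\mathcal Z$ consists of the phase rotations of $\mathbf w_*$.

Remove the phase by taking $w_0>0$. Near $\mathbf w_*$, the functions $\mathbf y=(q_1,\dots,q_{2L})$ and $\varphi=\operatorname{Im}w_1$ are analytic coordinates. Indeed, their differentials determine first the real parts and then the imaginary parts of the $w_k$.

On the curve $\mathbf y=\mathbf 0$, write $w_k=\exp(\mathrm i\varphi_k)$. Since $|2-w_k|^2=5-4\cos\varphi_k$, the equations give $\varphi_{k+1}=\varphi_k^2(1+O(\varphi_k))$ for $1\le k<L$. Consequently, for some vector $\mathbf a$,

$$q_{2L+1}=2\varphi^K\big(1+O(\varphi)\big)+\mathbf a^T\mathbf y+O\big(\|\mathbf y\|(\|\mathbf y\|+|\varphi|)\big). \tag{6.1}$$

Let $q_j^\sigma$ be the average of $|\mathbf w^H\mathbf r_k|^2-1$ over the $R$ copies of the $j$th form. For bounded noise vectors,

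$$q_j^\sigma=q_j+\sigma\zeta_j+O\big(\sigma\|\mathbf w-\mathbf w_*\|+\sigma^2\big),\qquad f_\sigma=\frac1{2L+1}\sum_j(q_j^\sigma)^2+\sigma^2V .$$

Here the $\zeta_j$ are independent nondegenerate centered real Gaussian variables. The polynomial $V$ comes from the variances within the groups. It has bounded coefficients, and it vanishes when $R=1$.

Put $\zeta=\zeta_{2L+1}-\mathbf a^T(\zeta_1,\dots,\zeta_{2L})^T$. For suitable $c$ and $C$, the event $\{\zeta\le-c,\ \max_k\|\mathbf v_k\|\le C\}$ has probability at least $1/3$. All estimates below are uniform on this event.

By the implicit function theorem, the first $2L$ equations $q_j^\sigma=0$ determine $\mathbf y$ as a function of $\varphi$. By (6.1), the last equation becomes

$$2\varphi^K\big(1+O(\varphi)\big)+\sigma\zeta+O(\sigma|\varphi|+\sigma^2)=0 .$$

Its left side is negative at $\varphi=0$ and positive at $\varphi=C'\sigma^{1/K}$ for large $C'$. So the $q_j^\sigma$ have a common zero $\mathbf w^\circ$, which tends to $\mathbf w_*$.

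Any global minimizer $\mathbf w$, with its phase removed, also tends to $\mathbf w_*$. Comparing its cost with that of $\mathbf w^\circ$ gives

$$\sum_jq_j^\sigma(\mathbf w)^2\le(2L+1)\,\sigma^2\big(V(\mathbf w^\circ)-V(\mathbf w)\big)=o(\sigma^2).$$

By (6.1), it follows that $2\varphi^K(1+o(1))=-\sigma\zeta+o(\sigma)$ at $\mathbf w$, so $|\varphi|\ge c\sigma^{1/K}$. The function $\operatorname{Im}(w_1w_0^*)$ vanishes on $\mathcal Z$ and is locally Lipschitz. Hence $\operatorname{dist}(\mathbf w,\mathcal Z)\ge c\sigma^{1/K}$.

If $R=1$, then $f_\sigma(\mathbf w^\circ)=0$ and $\tau=0$. For every optimal $\mathbf G$, we then have $\mathbf G\bar{\mathbf w}=\mathbf 0$ exactly when $f_\sigma(\mathbf w)=0$. Q.E.D.

## VII. Conclusion

Under the hypothesis of perfect noise-free equalization, the exponent $2^{-\Theta(n^2)}$ in the Gram matrix bound of [1] is the true worst case for real data. Gaussian noise can move every primal and dual solution that far, while the CM minimizer moves by only $O(\sigma)$. With exact post-processing and a suitable threshold, the equalizer exponent improves to $1$ for real data and to $2^{-O(n)}$ for complex data. The complex exponent is optimal up to the constant multiplying $n$.

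These are worst-case asymptotic statements, with constants that depend on $n$. Our channels have a zero-forcing equalizer, but their subchannels are long, and they do not satisfy the usual condition that every combined response be attainable. It remains open whether the same exponents occur under that condition, or for baud spaced equalizers.

## Appendix A

We prove (3.4). Suppose $\sum_iB_i^2\in\mathcal V\mathcal V$. The square of a free cell does not occur in $\mathcal V\mathcal V$, so no $B_i$ contains a free cell. Lift the $B_i$ and the constraints to vectors indexed by the unfolded edges. For suitable symmetric coefficients $\omega_{qq'}$, the matrix

$$\mathbf A=\sum_i\tilde B_i\tilde B_i^T-\sum_{q,q'}\omega_{qq'}\,q\,q'^T$$

satisfies $\sum_{\chi,\chi'}\mathbf A(\chi,\chi')\,\phi(\chi\chi')=0$.

If $\chi\chi'$ is local, then by (F) any pair of edges with the same folded product has the same unfolded product. So, for local pairs,

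- $\mathbf A(\chi,\chi')=0$ unless $\chi,\chi'$ are opposite edges of a four-cycle;
- the entries for the two opposite pairs of a four-cycle sum to zero.

The only four-cycles not contained in the first half are $(o_j,o_{j+1},o_{j+2},h_j)$. Indeed, a cycle through $g_j$, $g_j'$, or $g_j''$ has length at least six. Any other cycle through $h_j$ uses $o_j$ and $o_{j+2}$, whose only other common neighbor is $o_{j+1}$. The remaining second-half vertices form a pendant path.

Let $\mathbf 1_j$ be the indicator vector of the edges of $\mathcal T_j$, and let $\mathbf 1_L$ be that of $z_{2L}$. For $j\ge1$, the vector $\mathbf 1_j$ is orthogonal to every constraint, so

$$\mathbf 1_j^T\mathbf A\mathbf 1_j=\sum_i(\mathbf 1_j^T\tilde B_i)^2 .$$

For $j=L$, the left side is a diagonal entry of $\mathbf A$ and hence is zero.

Suppose inductively that $\mathbf 1_{j+1}^T\tilde B_i=0$ for all $i$. Then $\mathbf A\mathbf 1_{j+1}=\mathbf 0$. In row $p_j$ of this equation all pairs are local, and the only entry that could be nonzero is $\mathbf A(p_j,z_{L+j+1})$. This entry therefore vanishes. So does the entry for the other pair in its four-cycle, $\mathbf A(z_{L+j},h_jo_{j+2})$. That was the only entry within $\mathcal T_j$ that could be nonzero, so $\mathbf 1_j^T\mathbf A\mathbf 1_j=0$.

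Descending to $j=0$, we obtain two facts. First, $\mathbf 1_j^T\tilde B_i=0$ for all $i$ and all $j\ge1$. Second, $\mathbf A$ vanishes on every local pair that includes an edge outside the first half.

Let $\pi$ be the linear map that fixes the first-half edges, sends the edges of $\mathcal T_0$ to $z_L$, and sends all other edges to zero. It fixes the first-half constraints and annihilates the second-half constraints. By the first fact, $\tilde B_i-\pi\tilde B_i$ is a linear combination of second-half constraints. By Lemma III.2c,

$$\sum_i\tilde\ell\big((\pi\tilde B_i)^2\big)=\sum_{\chi,\chi'}\mathbf A(\chi,\chi')\,\tilde\ell(\pi\chi\cdot\pi\chi').$$

All variables of $\mathcal T_0$ have site $L$, so $\pi$ preserves the sites of every edge that it does not annihilate. Nonlocal pairs thus contribute zero, by Lemma III.2d. Local pairs of first-half edges vanish or cancel within their four-cycles. All other local pairs vanish by the second fact.

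The sum is therefore zero, and positivity gives $\tilde\ell(\pi\tilde B_i\cdot\tilde B)=0$ for every $B$. Lemma III.2c and (3.5) now give (3.4) for each $B_i$, and hence for $\mathcal U_0$. Q.E.D.

## Appendix B

We prove Lemma IV.1, using two facts.

The first is the degree-two case of [12, Lemma 6.1]. A polynomial of degree at most two that vanishes on $\{\mathbf t\in\{0,1\}^{12}:\sum t_i=6\}$ is, modulo $\sum t_i-6$, a linear combination of the $t_i^2-t_i$. After complementing six bits, the same holds for the *balanced* patterns, namely the $0/1$ solutions of (4.1) with right side zero.

The second fact concerns $\mathcal A$. Each form has integer coefficients of modulus at most two, one of which is $\pm1$. Moreover, distinct partners of a form have disjoint supports. Before folding, this is seen from the list of constraints. After folding, two constraints with a common factor and overlapping partners share a cell, so by (F) they already had a common factor and overlapping partners before folding. It follows that the common kernel of the partners of $\alpha$ is spanned by

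(i) the coordinate vectors on the side of $\alpha$, and

(ii) integer vectors in that kernel, supported on the opposite side, with $\|\mathbf u\|_1\le3$.

Let $Q\in\mathcal P$ vanish on $\mathcal Z$. Since $\mathcal Z=-\mathcal Z$, its even and odd parts vanish there separately. Set $e=1$. The points of $\mathcal Z$ are then the $0/1$ assignments satisfying (4.1) in which no two partner blocks are both nonzero. They include the following.

- At $\mathbf u=0$, any balanced patterns may be placed in pairwise nonpartner blocks, with the other blocks zero. The balanced patterns span the eleven coordinates of a block.
- Every integer vector $\mathbf u$ supported on one side with $\|\mathbf u\|_1\le3$ extends to a point of $\mathcal Z$, since all forms then have values in $[-6,6]$. We use the zero pattern in each block whose form vanishes.

No nonzero affine function vanishes on all these points, so the odd part of $Q$ is zero.

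For the even part, first subtract the products of bit variables from partner blocks. Mixed differences at $\mathbf u=0$ show that no products of bit variables from other pairs of distinct blocks occur. Apply the first fact to each block at $\mathbf u=0$, and subtract the resulting multiples of $t^2-t$. What remains has the form

$$Q_0(\mathbf u)+\sum_\alpha\sum_{i\le11}t_{\alpha,i}\,l_{\alpha,i}(\mathbf u),$$

with linear forms $l_{\alpha,i}$.

Fix $\alpha$, and take $\mathbf u$ as in (i) or (ii). The partner blocks of $\alpha$ are zero, so block $\alpha$ may hold any pattern satisfying (4.1). Since $|\alpha(\mathbf u)|\le2$, the differences of these patterns span its eleven coordinates. Hence $l_{\alpha,i}(\mathbf u)=0$. Thus $l_{\alpha,i}$ is a linear combination of partners of $\alpha$, and $t_{\alpha,i}l_{\alpha,i}\in\mathcal W$.

The remainder $Q_0$ therefore vanishes at all one-sided integer vectors with $\|\mathbf u\|_1\le2$, so it is bilinear. Restoring $e$ changes an even polynomial of degree at most two only by a multiple of $e^2-1$. Hence $Q\in\mathcal W+\mathcal B$. Q.E.D.

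## References

[1] B. Maričić, Z.-Q. Luo, and T. N. Davidson, "Blind constant modulus equalization via convex optimization," *IEEE Trans. Signal Processing*, vol. 51, pp. 805–818, Mar. 2003.

[2] D. Godard, "Self-recovering equalization and carrier tracking in two-dimensional data communication systems," *IEEE Trans. Commun.*, vol. COM-28, pp. 1867–1875, Nov. 1980.

[3] C. R. Johnson, Jr. *et al.*, "Blind equalization using the constant modulus criterion: A review," *Proc. IEEE*, vol. 86, pp. 1927–1950, Oct. 1998.

[4] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, pp. 1228–1248, 2000.

[5] H. H. Zeng, L. Tong, and C. R. Johnson, Jr., "Relationships between the constant modulus and Wiener receivers," *IEEE Trans. Inform. Theory*, vol. 44, no. 4, July 1998.

[6] P. Schniter and C. R. Johnson, Jr., "Bounds for the MSE performance of constant modulus estimators," *IEEE Trans. Inform. Theory*, vol. 46, no. 7, Nov. 2000.

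[7] H.-D. Han, Z. Ding, and M. Zia, "A convex relaxation approach to higher-order statistical approaches to signal recovery," arXiv:1606.04794, 2016.

[8] K. Wang, "Semidefinite relaxation based blind equalization using constant modulus criterion," arXiv:1808.07232, 2018.

[9] S. Tanigawa, "Singularity degree of the positive semidefinite matrix completion problem," arXiv:1603.09586, 2016.

[10] H. Hu, "On the singularity degree of Shor relaxations for 0-1 programs," arXiv:2607.12476, 2026.

[11] R. O'Donnell, "SOS is not obviously automatizable, even approximately," in *Proc. Innovations Theoret. Comput. Sci.*, 2017.

[12] P. Raghavendra and B. Weitz, "On the bit complexity of sum-of-squares proofs," arXiv:1702.05139, 2017.

[13] D. Grigoriev, "Complexity of Positivstellensatz proofs for the knapsack," *Comput. Complexity*, vol. 10, pp. 139–154, 2001.

[14] J. Lockhart, O. Gühne, and S. Severini, "Entanglement properties of quantum grid states," *Phys. Rev. A*, vol. 97, 062340, 2018.

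[15] T. Tarnai, "Higher-order infinitesimal mechanisms," *Acta Tech. Acad. Sci. Hungar.*, vol. 102, 1989.

[16] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, vol. 11, pp. 796–817, 2001.

[17] K. Kurdyka and S. Spodzieja, "Separation of real algebraic sets and the Łojasiewicz exponent," *Proc. Amer. Math. Soc.*, vol. 142, pp. 3089–3102, 2014.
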